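# The Exact Redundancy of Greedy Query Learning with Exponential Query Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellala, Bhavnani and Scott proposed a greedy algorithm, $\lambda$-GBS, for identifying an unknown object when $d$ queries cost $\lambda^d$, and asked how it compares with an optimal decision tree. We answer this question for threshold queries, where the optimal cost is always within $2$ of the Rényi entropy. For every $\lambda>1$ we determine exactly how far the cost of $\lambda$-GBS can exceed that entropy. The answer is $2$, which is best possible, for $\lambda\le\lambda_0\approx3.77$. It then rises along an explicit curve and becomes infinite at $\lambda_*\approx4.825$, a constant determined by the golden ratio. On $M$ objects, the worst-case excess is logarithmic in $M$ at $\lambda_*$ and linear in $M$ beyond it, even when the optimal cost is below $4$. Running the algorithm with a different parameter never gives a bounded excess.

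## 1 Introduction

A query learning problem consists of objects $\theta_1,\dots,\theta_M$, a prior $\Pi=(\pi_1,\dots,\pi_M)$, and a collection of permitted yes/no queries. A strategy for identifying an unknown object is a binary decision tree. If the tree identifies $\theta_i$ after $d_i$ queries, its exponential cost with base $\lambda>1$ is
$$L_\lambda=\log_\lambda\sum_i\pi_i\lambda^{d_i}.$$
Larger values of $\lambda$ penalize long searches more heavily.

The basic example is search in an ordered list, where the permitted queries are the *thresholds* "is the index of the object at most $j$?". This is also the problem of actively learning a threshold classifier on a line. We work in this setting throughout.

Generalized binary search (GBS) always asks the query that splits the remaining probability most evenly. Bellala, Bhavnani and Scott [1] expressed the gap between $L_\lambda$ and the Rényi entropy through a sum over the internal nodes of the tree. Minimizing one term at a time gives their algorithm $\lambda$-GBS. It outperformed both GBS and GBS with a uniform prior in their experiments, and they left its relation to the optimal tree open. We give two sets of results on this question.

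First, we find the exact worst-case gap between the cost of $\lambda$-GBS and the entropy. Up to $\lambda_0\approx3.77$, no algorithm has a smaller worst-case gap. Between $\lambda_0$ and $\lambda_*\approx4.825$, the gap is larger but remains bounded independently of $M$ and $\Pi$.

Second, we show that the algorithm breaks down beyond $\lambda_*$. On a geometric prior it performs a linear scan and has cost $\Omega(M)$. On the same prior, ordinary binary search has cost at most $\lceil\log_2M\rceil$ and the optimal tree has cost below $4$. Every tree without redundant queries has cost at most $M-1$, so this is the worst possible order of approximation. We also determine the order of the worst-case loss for every other member of the family in [1], and extend the exact results to groups of consecutive objects.

### 1.1 Background and related work

Let $L_\lambda^*$ be the optimal cost, and let $H_\alpha(\Pi)=\frac1{1-\alpha}\log_2\sum_i\pi_i^\alpha$ be the Rényi entropy of order $\alpha=1/(1+\log_2\lambda)$. For threshold queries,
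$$H_\alpha(\Pi)\le L_\lambda^*<H_\alpha(\Pi)+2. \tag{1}$$
The lower bound is Campbell's [2]. The upper bound is the exponential version of the Gilbert–Moore bound [3]; see Baer [4, Theorem 2]. The constant $2$ cannot be reduced, as the priors $(\delta,1-2\delta,\delta)$ show. An optimal tree can be found in polynomial time [5], so the failure exhibited here is due to the greedy rule alone. Further bounds on optimal trees and codes with exponential costs appear in [6, 7].

On an ordered list, GBS is the classical *weight-balancing* rule. Rissanen [8] showed that its average depth is within a constant of the Shannon entropy $H$, and Horibe [9] proved the bound $H+2$. For sorted weights the rule gives Fano's code, whose average redundancy was bounded by Krajči, Liu, Mikeš and Moser [10] and recently by Szewczyk [11]. For general queries, Al-Thani, Cui and Nagarajan [12] give multiplicative guarantees for the polynomial moments of the greedy cost. We know of no earlier additive guarantee for weight balancing under exponential cost.

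Several of our tools come from this literature. The balance condition in Lemma 1 is standard; see, for example, [11, Lemma 4]. Strengthening an induction by a term in the boundary weight is an idea used in [10, 11]. Lemma 2 is a version of Mehlhorn's golden-ratio depth bound [13], and the golden ratio is also a familiar boundary case in the coding of geometric sources [14]. These tools do not by themselves control an exponential sum over a branching tree. Our main new ingredients are a nonlinear potential in the two end weights of a node and a self-similar construction for which that potential is tight.

### 1.2 Notation

All prior probabilities are positive. Let $\phi=(1+\sqrt5)/2$, and for $\lambda>1$ put
$$p=\frac1\alpha=1+\log_2\lambda,\qquad g=\phi^{\,p},\qquad \eta=\frac{(g-\lambda)(g^2-\lambda)}{\lambda}.$$
We have $g>\lambda$ exactly when $\lambda<\lambda_*$, where
$$p_*=\frac1{1-\log_2\phi}=3.2705\ldots,\qquad \lambda_*=2^{p_*-1}=4.8251\ldots$$
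Since $\eta>1$ at $p=2.914$ and $\eta=0$ at $p=p_*$, there is a largest $\lambda_0<\lambda_*$ at which $\eta=1$. We write $p_0=1+\log_2\lambda_0$.

Let $R_M(\lambda)$ be the supremum of $L_\lambda-H_\alpha(\Pi)$ over all priors on at most $M$ objects and all trees that $\lambda$-GBS can produce. The *redundancy* of $\lambda$-GBS is $R(\lambda)=\sup_MR_M(\lambda)$. By (1), the worst-case excess over $L_\lambda^*$ lies between $R_M(\lambda)-2$ and $R_M(\lambda)$.

Our upper bounds allow arbitrary tie-breaking. Our lower bounds use instances in which no ties occur.

## 2 Object Identification

We start with the exact formula for the redundancy.

**Theorem 1.** *For threshold queries,*
$$
R(\lambda)=\begin{cases}
2, & 1<\lambda\le\lambda_0,\\[2pt]
3-\log_\lambda\big[(g-\lambda)(g^2-\lambda)\big], & \lambda_0\le\lambda<\lambda_*,\\[2pt]
\infty, & \lambda\ge\lambda_*.
\end{cases}
$$
*Moreover $2.914<p_0<2.915$, so that $\lambda_0\approx3.77$.*

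*Proof.* The case $\lambda\ge\lambda_*$ follows from Theorem 2 below. The rest is proved in the Appendix. ∎

For example, $R(4)\approx2.14$, $R(4.5)\approx2.68$ and $R(4.8)\approx4.25$.

All our proofs use the following description of the algorithm. At each node, $\lambda$-GBS chooses the split that minimizes
$$\Big(\sum_{i\text{ left}}\pi_i^\alpha\Big)^{p}+\Big(\sum_{i\text{ right}}\pi_i^\alpha\Big)^{p}.$$
This is the criterion $C_a$ of [1], multiplied by the probability of the node. Give object $i$ the *weight* $w_i=\pi_i^\alpha/\sum_j\pi_j^\alpha$, and call the total weight of a set its *mass*. Since $p>1$, the algorithm chooses a cut that minimizes the larger of the two masses. We call such a cut *balanced*. Thus $\lambda$-GBS is weight balancing applied to $w$.

Since $\lambda^{H_\alpha(\Pi)}=(\sum_j\pi_j^\alpha)^p$, we have
$$L_\lambda-H_\alpha(\Pi)=\log_\lambda Z,\qquad Z=\sum_iw_i^p\lambda^{d_i}. \tag{2}$$
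Every positive probability vector $w$ arises from some prior.

**Lemma 1.** *Cut a sequence of positive weights into nonempty parts $A$ and $B$, with masses $W_A$ and $W_B$. Let $u$ be the last weight of $A$ and $u'$ the first weight of $B$. If the cut is balanced, then*
$$W_A-u\le W_B\qquad\text{and}\qquad W_B-u'\le W_A.$$
*Conversely, if both inequalities hold strictly, the cut is the only balanced cut.*

*Proof.* If $W_A-u>W_B$, moving $u$ across the cut makes both masses smaller than $W_A$. If $W_A-u<W_B$, every cut inside $A$ has a side of mass at least $W_B+u>\max\{W_A,W_B\}$. The arguments for $B$ are symmetric. ∎

### 2.1 The bounded case

The gap in (2) is the Rényi divergence
$$D_p(w\,\|\,2^{-d})=\frac1{p-1}\log_2\sum_iw_i\,(w_i2^{d_i})^{p-1}.$$
This is the logarithm of a power mean, so for fixed weights and a fixed tree it is nondecreasing in $p$. The set of balanced trees for $w$ does not depend on $p$. Hence
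$$R(\lambda)\text{ is nondecreasing in }\lambda. \tag{3}$$

As $p\to1$, the divergence tends to $\sum_iw_id_i-H(w)$. Horibe's bound $H+2$ therefore says that $D_1\le2$ for every weight-balanced tree. Theorem 1 shows that the same bound holds for all orders up to $p_0$ and for no larger order.

### 2.2 The unbounded case

We now find the rate at which the redundancy diverges for $\lambda\ge\lambda_*$.

**Lemma 2.** *In a weight-balanced tree of total mass $1$, we have $w_i\le\phi^{2-d_i}$ for every $i$.*

*Proof.* Let $a_0,a_1,a_2$ be consecutive internal nodes on a downward path, with masses $W_0,W_1,W_2$. By symmetry, suppose that $a_1$ is a left child, and let $u$ be its last weight. Lemma 1 gives $W_1-u\le W_0-W_1$.

If $a_2$ is a left child, then $W_2\le W_1-u$. If $a_2$ is a right child, let $u'$ be its first weight. As $a_2$ has at least two objects, Lemma 1 gives $u\le W_2-u'\le W_1-W_2$, and again $W_2\le W_1-u$. In both cases $W_0\ge W_1+W_2$.

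The $d_i$ internal ancestors of leaf $i$ all have mass at least $w_i$. The root therefore has mass at least $F_{d_i}w_i\ge\phi^{d_i-2}w_i$ when $d_i\ge1$, where $F_k$ is the $k$th Fibonacci number. The case $d_i=0$ is trivial. ∎

**Theorem 2.** *Let $\lambda\ge\lambda_*$ and $M\ge2$, and put $S_M=\sum_{k=1}^{M-1}(\lambda/g)^k$. Then*
$$\log_\lambda S_M-1\le R_M(\lambda)\le\log_\lambda S_M+3.$$
*The lower bound holds for the prior $\pi_i\propto g^{-i}$, which has $L_\lambda^*<4$.*

*Proof.* For this prior, $w_i\propto\phi^{-i}$. Since $\sum_{j\ge i+2}\phi^{-j}=\phi^{-i}$, Lemma 1 shows that the only balanced cut of $(w_i,\dots,w_M)$ separates its first object. Thus $d_i=i$ for $i<M$. Also $w_i\ge\phi^{-i-1}$, because $\sum_{j\ge1}\phi^{-j}=\phi$. Hence $Z\ge S_M/g\ge S_M/\lambda$. Moreover,
$$\lambda^{-H_\alpha(\Pi)}=\sum_iw_i^p\ge g^{-2}\ge\lambda^{-2},$$
so $H_\alpha(\Pi)\le2$, and $L_\lambda^*<4$ by (1).

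For the upper bound put $\gamma=\lambda/g\ge1$. Lemma 2 gives $Z\le g^2\sum_i\gamma^{d_i}$. Grow the tree from its root by at most $M-1$ splits. The $k$th split replaces a leaf of depth at most $k-1$ by two leaves, which increases $\sum_i\gamma^{d_i}$ by at most $2\gamma^k-\gamma^{k-1}$. The sum starts at $1$, so it ends at no more than $2S_M$. Hence $Z\le2g^2S_M\le\lambda^3S_M$. ∎

**Corollary 1.** *We have $R_M(\lambda_*)=\log_{\lambda_*}M+O(1)$, and for each fixed $\lambda>\lambda_*$,*
$$R_M(\lambda)=(1-\log_\lambda g)\,M+O(1).$$
*For fixed $\lambda$, the worst-case ratio $L_\lambda/L_\lambda^*$ of $\lambda$-GBS is $\Theta(1)$, $\Theta(\log M)$ or $\Theta(M)$ according as $\lambda<\lambda_*$, $\lambda=\lambda_*$ or $\lambda>\lambda_*$.*

*Proof.* The first two statements follow by summing $S_M$. With at least two objects, $L_\lambda^*\ge1$, so the ratio is at most $1+R_M(\lambda)$. The prior in Theorem 2 gives the matching lower bounds. ∎

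As $\lambda\to\infty$, the slope $1-\log_\lambda g$ increases to $1-\log_2\phi\approx0.306$. For a *fixed* prior, by contrast, $\lambda$-GBS tends to GBS with a uniform prior [1], which minimizes the worst-case depth for thresholds. That convergence is therefore far from uniform over priors.

Linear cost does require exponentially small probabilities. Indeed $\min_iw_i\ge\min_i\pi_i$, so Lemma 2 bounds every depth by $2+\log_\phi(1/\min_i\pi_i)$.

The weights in Theorem 2 are sorted. Consequently, for Fano codes too, $D_p(w\,\|\,2^{-d})$ is bounded over all sources if and only if $p<p_*$.

### 2.3 Changing the parameter

One might try to avoid the breakdown by running $\mu$-GBS with $\mu\ne\lambda$. Here $\mu=1$ means GBS and $\mu=\infty$ means GBS with a uniform prior, the two baselines in [1].

**Theorem 3.** *Fix $\lambda\in(1,\infty)$ and $\mu\in[1,\infty]$, and let $q=1+\log_2\mu$. Over priors on at most $M$ objects, the supremum of $L_\lambda-L_\lambda^*$ for $\mu$-GBS is*

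- *$O(1)$ if $\mu=\lambda<\lambda_*$;*
- *$\Theta(M)$ if $\lambda>\phi^q$;*
- *$\Theta(\log M)$ in all other cases.*

*Proof.* By (1) we may replace $L_\lambda^*$ by $H_\alpha(\Pi)$. The first case is Theorem 1.

If $\mu=\infty$, all depths are at most $\lceil\log_2M\rceil$. On $2^n$ objects they all equal $n$, while the entropy can be arbitrarily small. This gives $\Theta(\log M)$.

Now let $\mu<\infty$. The algorithm balances the normalized weights $w_i\propto\pi_i^{1/q}$. With $\sigma=q/p$,
$$\lambda^{L_\lambda-H_\alpha(\Pi)}=\frac{\sum_iw_i^q\lambda^{d_i}}{\big(\sum_iw_i^\sigma\big)^p}. \tag{4}$$
We always have $L_\lambda\le M-1$. If $\lambda\le\phi^q$, Lemma 2 gives
$$\pi_i\lambda^{d_i}\le\frac{\phi^{2q}}{\sum_jw_j^q}\le\phi^{2q}M^{q-1},$$
so $L_\lambda=O(\log M)$. This proves the upper bounds.

For $w_i\propto\phi^{-i}$, the denominator of (4) is bounded and the numerator is at least $\phi^{-q}\sum_{i<M}(\lambda\phi^{-q})^i$. This proves the lower bounds when $\lambda\ge\phi^q$.

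It remains to prove an $\Omega(\log M)$ bound when $\sigma\ne1$. In both examples below, every internal node has an exact half cut, so $d_i=\log_2(1/w_i)$.

If $\sigma>1$, let $j=\lfloor n(1-1/\sigma)\rfloor$. Take one weight $2^{-j}$ followed by $2^n-2^{n-j}$ weights $2^{-n}$. Then $\sum_iw_i^\sigma\le2\cdot2^{-j\sigma}$, and the first object alone makes (4) at least $2^{-p}\lambda^j$.

If $\sigma<1$, let $j=\lfloor n(1/\sigma-1)\rfloor$. Take the weights $2^{-1},\dots,2^{-j}$ followed by $2^n$ weights $2^{-j-n}$. Put $Y=2^{n-(j+n)\sigma}\ge1$. Then $\sum_iw_i^\sigma=O(Y)$, and the last $2^n$ objects contribute $Y^p\lambda^j$ to the numerator of (4).

In both examples the gap is at least $j-O(1)=\Omega(n)$, and there are at most $2^n+O(n)$ objects. ∎

Thus, below $\lambda_*$, the choice $\mu=\lambda$ made in [1] is the only one with bounded excess. From $\lambda_*$ onward there is no such choice.

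## 3 Group Identification

Suppose that the objects are partitioned into $m$ groups, each consisting of consecutive objects, and that only the group must be identified. Let $\Pi_{\mathbf y}$ be the vector of group probabilities. The algorithm $\lambda$-GGBS of [1] minimizes
$$\Big(\sum_k\ell_k^\alpha\Big)^p+\Big(\sum_kr_k^\alpha\Big)^p,$$
where $\ell_k$ and $r_k$ are the probabilities of the parts of group $k$ sent to the left and to the right.

**Corollary 2.** *For groups of consecutive objects, Theorems 1 and 2 hold for $\lambda$-GGBS, with $\Pi_{\mathbf y}$ in place of $\Pi$ and $m$ in place of $M$.*

*Proof.* We adapt the boundary-point argument of Fayyad and Irani [15]. Consider a node consisting of at least two whole groups. Suppose a cut passes through a group of probability $b$ and sends probability $x\in(0,b)$ of it to the left. Its cost is
$$f(x)=(U+x^\alpha)^p+(V+(b-x)^\alpha)^p,$$
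where $U,V\ge0$ account for the other groups and $U+V>0$.

The derivative of the first term is $(1+Ux^{-\alpha})^{p-1}$. That term is therefore concave, and strictly concave if $U>0$. The second term behaves symmetrically. Hence $f(x)>\min\{f(0),f(b)\}$.

If $U=0$, the endpoint $x=0$ is a trivial split, but then $f(0)=(V+b^\alpha)^p>V^p+b=f(b)$. The case $V=0$ is symmetric. So some cut between two groups is always strictly better.

By induction, $\lambda$-GGBS never divides a group, and it coincides with $\lambda$-GBS applied to $\Pi_{\mathbf y}$. ∎

## 4 Conclusions

For threshold queries, $\lambda$-GBS has the best possible worst-case redundancy up to $\lambda_0$, bounded redundancy below $\lambda_*$, and a linear approximation ratio beyond $\lambda_*$. The negative results apply to every class of problems that includes search in an ordered list. In particular, no additive guarantee independent of $M$ and $\Pi$ for such a class can extend to $\lambda_*$.

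The upper bounds use the ordering of the objects. It remains open whether other structured query sets, such as intervals, have a finite critical value of $\lambda$.

## Appendix A. Proof of Theorem 1

Let $1<\lambda<\lambda_*$. For any sequence $A$ of positive weights with a weight-balanced tree, put $Z(A)=\sum_iw_i^p\lambda^{d_i}$. This quantity is homogeneous of degree $p$ in the weights. If the root cut of a concatenation $AB$ separates $A$ from $B$, then
$$Z(AB)=\lambda Z(A)+\lambda Z(B). \tag{5}$$
By (2), $\lambda^{R(\lambda)}$ is the supremum of $Z(A)/W_A^p$.

Lemma 3 below gives $\lambda^{R(\lambda)}\ge\max\{\lambda^2,\lambda^2/\eta\}$. Lemma 4 gives $\lambda^{R(\lambda)}\le\lambda^2/\eta$ for $\lambda_0\le\lambda<\lambda_*$. Together they prove the middle formula, and in particular $R(\lambda_0)=2$.

By (3) and Lemma 3, it follows that $R(\lambda)=2$ and $\eta\ge1$ for all $\lambda\le\lambda_0$. Finally, $\eta=1.0008\ldots$ at $p=2.914$ and $\eta=0.998\ldots$ at $p=2.915$, which locates $p_0$. ∎

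### A.1 The lower bound

**Lemma 3.** *Let $1<\lambda<\lambda_*$. Let $c$ be the supremum of $Z(A)/W_A^p$ over sequences for which weight balancing encounters no ties. Then $c\ge\max\{\lambda^2,\lambda^2/\eta\}$.*

*Proof.* The sequences $(\delta,1,2\delta)$ with $\delta\to0$ give $c\ge\lambda^2$. For the second bound we may assume that $c$ is finite.

Fix $n\ge3$ and $\delta=1/n$. Let $A_2=(1,\phi,\phi^2)$, and for $3\le k\le n$ obtain $A_k$ by appending the pair $(\delta,\phi^k)$ to $A_{k-1}$. The small weight $\delta$ serves to push $\phi^k$ one level deeper. The sequence $A_k$ has last weight $\phi^k$ and mass $W_k=\phi^{k+2}-\phi+(k-2)\delta$. Therefore, for $2\le k\le n$,
$$W_k-\phi^k<\phi^{k+1}<W_k<\phi^{k+2}. \tag{6}$$

The sequence $A_2$ has no ties. By (6) and Lemma 1, for $k\ge3$ the only balanced cut of $A_k$ separates $A_{k-1}$ from $(\delta,\phi^k)$. Thus (5) gives $Z(A_k)\ge\lambda Z(A_{k-1})+\lambda^2g^k$, and
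$$Z(A_n)\ge\lambda^2g^n\sum_{j=0}^{n-3}(\lambda/g)^j.$$

Now take any sequence $B$ without ties and scale it to mass $\phi^{n+1}$. By (6) and Lemma 1, the only balanced cut of $A_nB$ separates $A_n$ from $B$. The total mass is less than $\phi^{n+3}$. Taking the supremum over $B$ gives
$$c\ge\lambda g^{-n-3}\big(Z(A_n)+c\,g^{n+1}\big).$$
Letting $n\to\infty$, we obtain
$$c\ge\frac{\lambda^3}{g^2(g-\lambda)}+\frac{\lambda}{g^2}\,c,$$
which rearranges to $c\ge\lambda^2/\eta$. ∎

### A.2 The upper bound

From now on $\lambda_0\le\lambda<\lambda_*$, so that $0<\eta\le1$. Put
$$\rho=p-1,\qquad\varepsilon=\eta/\lambda,\qquad\kappa=1-\varepsilon,\qquad\tau=\phi^{-2},\qquad\nu=p-\tfrac12\log_\phi\lambda.$$
Then $\lambda=2^\rho$, $\tau^\nu=\lambda\tau^p$ and $\nu=1+(0.2797\ldots)\rho$. We will use the bounds
$$1.9\le\rho\le2.271,\qquad0.7\le\kappa\le1,\qquad\tfrac32\le\nu\le1.64,\qquad\nu\ge p/2.$$
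The last of these follows from $\lambda\le\phi^p$.

Define $\psi:[0,1]\to[0,1]$ by
$$
\psi(t)=\begin{cases}
t^\nu,&0\le t\le\tau,\\
\lambda t^p,&\tau\le t\le1/2,\\
1-\psi(1-t),&1/2\le t\le1.
\end{cases}
$$
Since $\lambda2^{-p}=1/2$, this function is continuous and increasing, and $\psi(t)+\psi(1-t)=1$. On $[0,1/2]$ we have $\psi(t)=\max\{t^\nu,\lambda t^p\}\le t$. On $[1/2,1]$ it follows that
$$t\le\psi(t)\le1-\lambda(1-t)^p\le\lambda t^p,$$
where the last step uses the convexity of $t^p$. In particular,
$$\psi(t)\ge t^\nu\ \text{ on }[0,1],\qquad\psi(t)\le\lambda t^p\ \text{ on }[\tau,1]. \tag{7}$$

By Lemma 1, an uneven cut leaves a large weight at one end of the heavier child. The next lemma shows that large end weights reduce $Z$ by enough to pay for the uneven cut.

**Lemma 4.** *Let $A$ be a sequence of at least two weights, with mass $W$, first weight $x$ and last weight $y$. For every weight-balanced tree on $A$,*
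$$Z(A)\le\frac{\lambda^2}{\eta}\,W^p\,\big[1-\kappa\psi(x/W)-\kappa\psi(y/W)\big].$$

*Proof.* We use induction on the length of $A$, together with the two scalar inequalities in Lemmas 5 and 6 below. Write $z=\eta Z/\lambda^2$, so that a single weight $v$ has $z=\varepsilon v^p/\lambda$.

By scaling and reflection, assume that $W=1$ and that the left and right children have masses $1-s$ and $s$, with $s\le1/2$. By (5), $z(A)=\lambda z_l+\lambda z_r$.

The right child satisfies $z_r\le s^p[1-\kappa\psi(y/s)]$. If it is internal, this follows from the induction hypothesis. If it is a leaf, then $y=s$ and the claim reads $\varepsilon s^p/\lambda\le\varepsilon s^p$. Lemma 5 now gives
$$\lambda z_r\le\lambda s^p-\kappa\psi(y)+\kappa\big(\psi(s)-\lambda s^p\big)=\eta s^p+\kappa\psi(s)-\kappa\psi(y). \tag{8}$$

Suppose first that the left child is a leaf. Then $x=1-s$, so $\psi(s)=1-\psi(x)$. Also $\lambda z_l=\varepsilon(1-s)^p\le\varepsilon(1-s)$ and $\eta s^p=\varepsilon\lambda s^p\le\varepsilon s$. Combining these with (8) gives
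$$z(A)\le\varepsilon+\kappa-\kappa\psi(x)-\kappa\psi(y),$$
as required. This includes the base case of two weights.

Suppose next that the left child is internal, with last weight $u$. Lemma 1 gives $u\ge1-2s$, and hence
$$\psi\Big(\frac u{1-s}\Big)\ge1-\psi\Big(\frac s{1-s}\Big).$$
Since $1-s>\tau$, Lemma 5 gives $\lambda(1-s)^p\psi\big(\frac x{1-s}\big)\ge\psi(x)$. The induction hypothesis therefore yields
$$\lambda z_l\le\lambda(1-s)^p\Big[\varepsilon+\kappa\psi\Big(\frac s{1-s}\Big)\Big]-\kappa\psi(x).$$
Adding (8), we obtain $z(A)\le J(s)-\kappa\psi(x)-\kappa\psi(y)$, where
$$J(s)=\eta\big[(1-s)^p+s^p\big]+\kappa\Big[\lambda(1-s)^p\psi\Big(\frac s{1-s}\Big)+\psi(s)\Big]. \tag{9}$$
Lemma 6 shows that $J(s)\le1$, which completes the induction. ∎

**Lemma 5.** *Let $\Delta(s)=s^\nu-\lambda s^p$ for $s\le\tau$, and $\Delta(s)=0$ for $s\ge\tau$, so that $\Delta(s)=\psi(s)-\lambda s^p$ on $[0,1/2]$. For $0<y\le s\le1$,*
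$$\lambda s^p\psi(y/s)\ge\psi(y)-\Delta(s).$$

*Proof.* By (7), the left side is at least $\lambda s^{p-\nu}y^\nu$. If $y\ge\tau$, this is at least $\lambda y^p\ge\psi(y)$. If $y<\tau$, then
$$\psi(y)-\lambda s^p\psi(y/s)\le y^\nu(1-\lambda s^{p-\nu}).$$
The factor in parentheses is nonpositive for $s\ge\tau$. For $s<\tau$ it is positive, and replacing $y$ by $s$ gives $\Delta(s)$. ∎

**Lemma 6.** *The function in (9) satisfies $J(s)\le1$ for $0\le s\le1/2$.*

*Proof.* We first evaluate $J(\tau)$. We have $1-\tau=\tau/(1-\tau)=1/\phi$ and $\psi(1/\phi)=1-\lambda/g^2$. The definition of $\eta$ gives $\kappa\lambda^2=\lambda g^2+\lambda g-g^3$. Hence
$$J(\tau)=\frac\lambda g+\frac\lambda{g^2}-\frac{\kappa\lambda^2}{g^3}=1. \tag{10}$$
We now treat three ranges of $s$.

*Range 1: $0\le s\le1/3$.* Here $s/(1-s)\le1/2$. Using $\nu\ge3/2$,
$$\lambda(1-s)^p\psi\Big(\frac s{1-s}\Big)\le s\cdot\max\Big\{(2-2s)^{\rho-1/2}(2s)^{1/2},\ (4s)^\rho\Big\},\qquad\psi(s)\le\frac s{\sqrt3}.$$
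The first entry of the maximum is at most $\max_{0\le v\le1}(2-v)^2\sqrt v<1.62$. The second is at most $(4/3)^\rho$, which is at most $16/9$ if $\rho\le2$, and less than $1.922$ in general. Since $1/\sqrt3<0.578$,
$$J(s)\le\eta\big[(1-s)^p+s^p\big]+\kappa Ks,$$
where $K=2.4$ if $\rho\le2$ and $K=2.5$ otherwise.

The right side is convex in $s$ and equals $\eta\le1$ at $s=0$, so it suffices to check $s=1/3$.

- If $\rho\le2$, then $\kappa\le1-\eta/4$ and $(2/3)^p+(1/3)^p<0.4$. The value is at most $0.4\eta+0.8(1-\eta/4)\le1$.
- If $\rho>2$, then $\kappa\le1-\eta/5$ and $(2/3)^p+(1/3)^p\le1/3$. The value is at most $\eta/3+\frac56(1-\eta/5)\le1$.

*Range 2: $1/3\le s\le\tau$.* Here $(1-2s)/(1-s)\in[\tau,1/2]$, so
$$J(s)=\lambda(1-s)^p-\kappa\lambda^2(1-2s)^p+\eta s^p+\kappa s^\nu.$$
Differentiating gives
$$J'(s)=p\big[-(2-2s)^\rho+2\kappa(4-8s)^\rho+\eta s^\rho\big]+\kappa\nu s^{\nu-1},$$
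$$J''(s)=p\rho\big[2(2-2s)^{\rho-1}-16\kappa(4-8s)^{\rho-1}+\eta s^{\rho-1}\big]+\kappa\nu(\nu-1)s^{\nu-2}.$$
On this range $2-2s\le4/3$ and $4-8s>0.9$. The bracket in $J''$ is therefore at most $2(4/3)^2-16(0.7)(0.9)^2+1<-4$. Since $p\rho>5$ and the last term of $J''$ is at most $6$, the function $J$ is concave here.

By (10), it suffices to show that the left derivative $J'(\tau)$ is positive. Substituting $2-2\tau=2/\phi$, $4-8\tau=4\phi^{-3}$ and $\tau^{\nu-1}=(2\tau)^\rho$ gives
$$
\begin{aligned}
\frac{J'(\tau)}{p(2/\phi)^\rho}
&=-1+2(\lambda-\eta)\phi^{-2\rho}+\Big(\varepsilon+\frac{\kappa\nu}p\Big)\phi^{-\rho}\\
&\ge-1+2(2^\rho-1)\phi^{-2\rho}+\tfrac12\phi^{-\rho}.
\end{aligned}
$$
The function $2(2^\rho-1)\phi^{-2\rho}$ is log-concave in $\rho$. Its values at $1.9$ and $2.271$ are $0.877\ldots$ and $0.860\ldots$, so it exceeds $5/6$ throughout. Also $\phi^{-\rho}\ge\phi^{-2.271}>1/3$. Hence $J'(\tau)>0$.

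*Range 3: $\tau\le s\le1/2$.* Put $t=(1-2s)/(1-s)\in[0,\tau]$. Then $J(s)=\lambda(1-s)^p(1-\kappa t^\nu)+\lambda s^p$, which can be written as
$$J(s)-1=\frac{\lambda}{(2-t)^p}\big[G(t)-\kappa t^\nu\big],\qquad G(t)=1-2(1-t/2)^p+(1-t)^p.$$
We have $G(0)=0$, and $G(\tau)=\kappa\tau^\nu$ by (10). It therefore suffices to show that $G(t)/t^\nu$ is increasing on $(0,\tau]$.

Let $\xi$ be the average of two independent uniform random variables on $[0,1]$, so that $\mathbb E\xi=1/2$ and $\mathbb E\xi^2=7/24$. The integral formula for a second difference gives
$$G(t)=\frac{p(p-1)}4\,t^2\,\mathbb E\big[(1-t\xi)^{p-2}\big].$$
Consequently,
$$\frac{tG'(t)}{G(t)}=2-(p-2)\,\frac{\mathbb E\big[\frac{t\xi}{1-t\xi}(1-t\xi)^{p-2}\big]}{\mathbb E\big[(1-t\xi)^{p-2}\big]}\ \ge\ 2-(p-2)\,\mathbb E\Big[\frac{t\xi}{1-t\xi}\Big].$$
The inequality holds because an increasing function and a decreasing function of $\xi$ have nonpositive covariance. Finally,
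$$\mathbb E\Big[\frac{t\xi}{1-t\xi}\Big]=\mathbb E\Big[t\xi+\frac{t^2\xi^2}{1-t\xi}\Big]\le\frac\tau2+\frac7{24}\cdot\frac{\tau^2}{1-\tau}<0.26.$$
Thus $tG'(t)/G(t)>2-(1.271)(0.26)>1.66>\nu$, so $G(t)/t^\nu$ is increasing. ∎
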